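# Separating the Brownian component of a semimartingale from its jumps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when the continuous martingale part of a semimartingale can be recovered from its trajectory, up to a process of finite variation. For an arbitrary real semimartingale, this part is unchanged, in that sense, by all enlargements of the filtration which preserve the semimartingale property if and only if the jumps occurring while it is active are summable. Otherwise the same process has a second decomposition, with the same drift and volatility and almost the same jump intensities, whose continuous martingale part differs from the first by a process of infinite variation.

We then consider Itô semimartingales whose jump intensities relative to a given Lévy measure $\nu$ are bounded and Hölder continuous in time of order $H\in(0,1)$, in mean square and uniformly in the jump size. In this class, recovery is possible if and only if
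$$\int_0^1u\,\nu(|x|\ge u)^{1+1/(2H+1)}\,du<\infty .$$
It is then achieved, in the high-frequency limit, by a non-anticipative threshold estimator. For tempered stable $\nu$ and $H=1/2$, the condition says that the Blumenthal–Getoor index is below $4/3$.

## 1. Introduction

Asset prices are commonly modeled as the sum of a drift, a Brownian integral and a jump process. Only the sum is observed, and much of high-frequency statistics is concerned with telling the last two terms apart [1, 6, 13]. Cont and Mancini [4] used thresholding to test whether a Brownian component is present and whether the jumps have finite variation. Their second test starts by splitting the trajectory itself: increments above the threshold are attributed to the jumps, and the others to the continuous part. When the jumps have finite variation, this recovers the Brownian integral up to a drift, which is all that can be asked on a bounded time interval. It is natural to ask whether a better method could do the same for jumps of infinite variation.

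For Lévy processes the answer is positive. González Cázares and Ivanovs [5], in the work closest to ours, recover the Brownian path up to a linear drift for every Lévy measure. Their methods rest on the exchangeability of the increments. For general semimartingales, the second characteristic is a function of the path, whereas the first and third depend on the probability law [14]. The estimation of the second characteristic has been studied in depth. There, infinite variation may slow down the rate of convergence [7], structural assumptions can restore it [9], and the time regularity of the compensator affects logarithmic factors [12]. In all these results the target is identifiable.

We show that, for the continuous martingale part itself, identifiability is at stake. Summability of the jumps, on the set of times where that part is active, is necessary and sufficient for it to be independent of the filtration modulo finite variation (Section 3). This holds for every real semimartingale. In the model of [4], it means that the decomposition is a pathwise notion exactly when there is no Brownian component or the jumps have finite variation. These are the two properties tested in that paper.

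We then determine how far time regularity of the jump intensities moves this boundary (Section 4). For every Lévy measure and every Hölder exponent $H\in(0,1)$, the answer is an integral test. When the integral converges, a threshold estimator which gradually forgets each detected jump recovers the Brownian integral. When it diverges, there is a single model in which every estimator fails almost surely, even with a continuous record and full knowledge of the law. We also find the smallest attainable variation index of the error. Section 5 applies the results to standard families of Lévy measures.

The proofs, given in the Appendix, use several classical ideas. Offsetting a change of jump intensity by a Brownian drift is the usual way of constructing martingale measures from Girsanov's theorem [8]. That an enlargement of filtration can destroy the semimartingale property is well known [10]; here it is destroyed for each of two components while their sum keeps it. Brownian motion is also known to absorb some perturbations of infinite variation [3]. Our lower bound uses Austin's theorem on square functions [2] and the argument of Jeulin's lemma [10].

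## 2. Definitions and notation

Time runs over $[0,1]$ and filtrations satisfy the usual conditions. For a real semimartingale $X$, we write $\mu$ for its jump measure, $X^c$ for its continuous martingale part, and $(B,C,\nu^X)$ for its characteristics relative to the truncation $xI_{\{|x|\le1\}}$. Integrals with respect to random measures are denoted by $*$, as in [8]. The letter $c$ denotes a constant which may change from line to line.

**Definition 2.1.** An *estimator* is a Borel map $\Phi$ from the space of càdlàg paths on $[0,1]$ to itself. It *separates* $X$ if $\Phi(X)-X^c$ has finite variation a.s. A class of semimartingales, each defined on its own filtered space, is *separable* if one estimator separates all its members.

An error of finite variation has to be allowed, because an equivalent change of measure adds such a term to $X^c$. If $\Phi(X)$ is continuous and adapted, separation means exactly that $\Phi(X)$ is a semimartingale and that $X-\Phi(X)$ has no continuous martingale part. Estimators may use the whole path, so our negative results apply in particular to discrete observations.

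Let $\nu$ be a Lévy measure. In Section 4 we consider processes
$$
X_t=X^0_t+\int_0^t\!\!\int_{|x|\le1}x\,\tilde\mu(ds,dx)+\int_0^t\!\!\int_{|x|>1}x\,\mu(ds,dx),\qquad
X^0_t=x_0+\int_0^ta_s\,ds+\int_0^t\sigma_s\,dW_s. \tag{1}
$$
Here $W$ is a Brownian motion, $a$ and $\sigma$ are adapted and càdlàg, $\tilde\mu=\mu-\nu^X$, and
$$\nu^X(dt,dx)=\lambda_t(x)\,dt\,\nu(dx)$$
for a predictable function $\lambda\ge0$. The model of [4] is the case $\lambda\equiv1$. For $H\in[0,1)$ we use the following condition.

**Assumption A($H$).** There is a constant $K$ such that, for all $s,t,x$,
$$
E[\lambda_t(x)^2]\le K^2,\qquad E[(\lambda_t(x)-\lambda_s(x))^2]\le K^2|t-s|^{2H}.
$$

We denote by $\mathcal C(\nu,H)$ the class of all processes (1) satisfying A($H$). No time regularity is imposed when $H=0$. Bounded intensities which are continuous Itô processes, with coefficients bounded uniformly in $x$, satisfy A($1/2$). We assume neither symmetry nor stable-like behavior of $\nu$.

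Write $\bar\nu(u)=\nu(|x|\ge u)$, and let
$$\alpha=\inf\Big\{r\ge0:\int_{|x|\le1}|x|^r\nu(dx)<\infty\Big\}$$
be the Blumenthal–Getoor index. We set
$$
\rho=2H+1,\qquad p=\frac{2H+1}{H+1}\in[1,3/2),\qquad 
\mathcal I_H(\nu)=\int_0^1u\,\bar\nu(u)^{1+1/\rho}\,du. \tag{2}
$$
Discrete observations are made at times $t_i=ih$, with $h=1/n$, and $\Delta_iX=X_{t_i}-X_{t_{i-1}}$. The $q$-variation of a function $f$ is the supremum of $\sum_i|f(s_i)-f(s_{i-1})|^q$ over all partitions of $[0,1]$.

## 3. Identifiability of the continuous martingale part

In this section $X$ is an arbitrary real semimartingale in a filtration $\mathbb F$. By [8], II.2.9, there is a predictable increasing process $A$ such that $dC\ll dA$ and $\nu^X(dt,dx)=K_t(dx)\,dA_t$. The predictable set $D=\{dC/dA>0\}$ carries $dC$, and
$$
I_D(t)\,\nu^X(dt,dx)=F_t(dx)\,dC_t \tag{3}
$$
for a predictable kernel $F$, which we take to vanish outside $D$. Thus $D$ is the set of times at which $X^c$ is active. In model (1) one may take $D=\{\sigma_{t-}\ne0\}$. Define
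$$
\Omega_\infty=\Big\{\sum_{t\le1}I_D(t)|\Delta X_t|=\infty\Big\}.
$$

An *admissible enlargement* is a filtration $\mathbb G\supset\mathbb F$, possibly on an extension of the probability space, in which $X$ is still a semimartingale. We write $X^{c,\mathbb G}$ for the continuous martingale part of $X$ in $\mathbb G$.

**Theorem 3.1.**

(a) *For every admissible enlargement $\mathbb G$, the process $X^{c,\mathbb G}-X^c$ has finite variation a.s. outside $\Omega_\infty$.*

(b) *For every $\varepsilon\in(0,1]$ there is an admissible enlargement $\mathbb G$ with the following two properties. The characteristics of $X$ in $\mathbb G$ are $(B,C,\Lambda\,\nu^X)$, with $|\Lambda-1|\le\varepsilon$. The process $X^{c,\mathbb G}-X^c$ has infinite variation a.s. on $\Omega_\infty$.*

The two models in (b) have the same trajectory, so no observation of $X$ can distinguish them. On $\Omega_\infty$, an estimator which is correct in one is wrong in the other.

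**Corollary 3.2.**

(a) *Let $X$ be given by (1) with $\lambda\equiv1$. Then $X^{c,\mathbb G}-X^c$ has finite variation a.s. for every admissible enlargement if and only if either $\int_0^1\sigma_t^2dt=0$ a.s. or $\int_{|x|\le1}|x|\,\nu(dx)<\infty$.*

(b) *The class $\mathcal C(\nu,0)$ is separable if and only if $\int_{|x|\le1}|x|\,\nu(dx)<\infty$.*

**Remark.** Let $X=W+L$, with $L$ a pure-jump Lévy process of infinite variation. Theorem 3.1 and Lévy's characterization give a second representation $X=W'+L'$. In the larger filtration, $W'$ is a standard Brownian motion and $L'$ has no continuous martingale part. The drift of $L'$ is that of $L$, and its jump intensities are those of $L$ up to a factor in $[1-\varepsilon,1+\varepsilon]$. Nevertheless $W-W'$ has infinite variation a.s.

## 4. Separation under regular jump intensities

### 4.1. A threshold estimator with fading memory

Removing the jumps of a given size leaves their compensator in the path. When the jumps have infinite variation, these compensators need not add up to a drift. We therefore remove each jump when it occurs and then return it gradually, over a time which decreases with its size. The returned amounts estimate the compensator locally.

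Let $\tau:(0,\infty)\to(0,1]$ be this memory length, and let $r_h=h^\beta$ with $\beta\in(0,1)$. Define
$$
\hat X^h_t=x_0+\sum_{t_i\le t}\Delta_iX\Big(1-e^{-(t-t_i)/\tau(|\Delta_iX|)}I_{\{(\Delta_iX)^2>r_h\}}\Big). \tag{4}
$$
Ordinary thresholding corresponds formally to $\tau\equiv\infty$. We use one of the two choices
$$
\tau(u)=\min\{1,\ \sqrt u,\ \tilde\nu(u)^{-1/\rho}\},\qquad \tilde\nu(u)=\frac2u\int_{u/2}^u\bar\nu(v)\,dv, \tag{5}
$$
$$
\tau(u)=\min\{1,\ u^{1/(1+H)}\}. \tag{6}
$$

**Theorem 4.1.** *Let $0<H<1$ and $\mathcal I_H(\nu)<\infty$, and let $\tau$ be given by (5). For every $X\in\mathcal C(\nu,H)$ and every $t\in[0,1]$, as $h\to0$,*
$$
\hat X^h_t\ \xrightarrow{\ P\ }\ \hat X_t:=X_t-\sum_{s\le t}\Delta X_s\,e^{-(t-s)/\tau(|\Delta X_s|)}, \tag{7}
$$
*where the series converges absolutely a.s. The process $\hat X$ has a continuous version, of the form*
$$
\hat X_t=x_0+\int_0^t\tilde a_s\,ds+\int_0^t\sigma_s\,dW_s,\qquad \int_0^1|\tilde a_s|\,ds<\infty\quad\text{a.s.}
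$$
*If $\int_{|x|\le1}|x|^p\nu(dx)<\infty$, the same conclusions hold with the choice (6), which does not depend on $\nu$.*

### 4.2. Necessity of the integral condition

We now construct a model in which jumps of different sizes have independently fluctuating intensities. Let $\nu(\mathbb R)=\infty$ and $0<H<1$.

To be able to split atoms, put $\nu'=\nu\otimes dv$ on $\mathbb R\times[0,1]$. Order the points $(x,v)$ with $0<|x|\le1$ by decreasing $|x|$, breaking ties by $v$. Cut them into consecutive sets $\Gamma_0,\Gamma_1,\dots$ with $\nu'(\Gamma_l)=2^{l\rho}$.

Let $G^0,G^1,\dots$ be independent fractional Brownian motions with Hurst index $H$. Fix $\varepsilon\in(0,1/2]$ and set
$$
\lambda_t(x,v)=1+\varepsilon\,\mathrm{sign}(x)\tanh(G^l_t),\qquad (x,v)\in\Gamma_l, \tag{8}
$$
with $\lambda_t(x,v)=1$ for $|x|>1$. Given the $G^l$, let $\mu'$ be a Poisson measure with intensity $\lambda_t\,dt\,d\nu'$. With $W$ an independent Brownian motion, define
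$$
X_t=W_t+\int_0^t\!\!\int_{|x|\le1}x\,(d\mu'-\lambda_s\,ds\,d\nu')+\int_0^t\!\!\int_{|x|>1}x\,d\mu'. \tag{9}
$$
In the filtration generated by $W$, $\mu'$ and the $G^l$, this process belongs to $\mathcal C(\nu,H)$, with $\lambda_t(x)=\int_0^1\lambda_t(x,v)\,dv$ and $X^c=W$.

**Theorem 4.2.** *Let $0<H<1$. If $\mathcal I_H(\nu)=\infty$ and $X$ is given by (9), then $\Phi(X)-W$ has infinite variation a.s. for every estimator $\Phi$. Consequently, for every Lévy measure $\nu$,*
$$
\mathcal C(\nu,H)\ \text{is separable}\iff\mathcal I_H(\nu)<\infty .
$$

**Remark.** The estimator may depend on the law of $X$. In particular, the theorem applies to the continuous martingale part of $X$ in its own filtration. This innovation Brownian motion therefore differs from $W$ by a process of infinite variation.

The obstruction uses the freedom of the intensity to vary separately across jump sizes. Theorem 4.2 makes no claim about smaller classes, such as those with one common time change.

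### 4.3. Size of the unavoidable error

When separation is impossible, the error can still be smoother than Brownian motion. Define
$$
q^*=\frac{\alpha}{1+H(2-\alpha)}.
$$
Note that $q^*>1$ exactly when $\alpha>p$.

**Theorem 4.3.** *Let $\nu$ be any Lévy measure and let $0\le H<1$.*

(a) *If $q>\max(1,q^*)$, there is an estimator $\Phi$ such that $\Phi(X)-X^c$ has finite $q$-variation a.s. for every $X\in\mathcal C(\nu,H)$.*

(b) *If $1\le q<q^*$, there is an $X\in\mathcal C(\nu,H)$ such that $\Phi(X)-X^c$ has infinite $q$-variation a.s. for every estimator $\Phi$.*

**Remark.** For $H=0$ we have $q^*=\alpha$. By [11], $X-X^c$ itself has finite $q$-variation for $q>\max(1,\alpha)$. Without time regularity, therefore, no estimator improves on the variation index obtained by leaving all the jumps in the path.

## 5. Examples

**Example 5.1 (Variance gamma).** The jumps have finite variation. Subtracting them separates every process in $\mathcal C(\nu,0)$.

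**Example 5.2 (Normal inverse Gaussian).** Here $\bar\nu(u)$ is of order $1/u$. The class $\mathcal C(\nu,0)$ is not separable, but $\mathcal C(\nu,H)$ is separable for every $H\in(0,1)$.

**Example 5.3 (Stable and tempered stable).** If $\bar\nu(u)$ is of order $u^{-\alpha}$, then $\mathcal C(\nu,H)$ is separable exactly when
$$\alpha<\frac{2H+1}{H+1}.$$
For $H=1/2$ the boundary is $4/3$, and the single choice $\tau(u)=\min(1,u^{2/3})$ works for all $\alpha<4/3$. In this case the intensities (8) are Itô processes with uniformly bounded coefficients, so the boundary is also sharp among models with diffusive intensities. For $\alpha=3/2$ and $H=1/2$, the optimal variation index is $6/5$.

**Example 5.4 (The critical index).** Let $H=1/2$ and let $\bar\nu(u)$ be of order $u^{-4/3}(\log 1/u)^{-b}$. Separation is possible exactly when $b>2/3$. By contrast, $\int_{|x|\le1}|x|^{4/3}\nu(dx)$ is finite exactly when $b>1$. The criterion is therefore not a summability condition on a power of the jumps.

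## Appendix: Technical results and proofs

**Proof of Theorem 3.1.** Put
$$V(u)=\int_0^1\!\int_{u<|x|\le1}|x|\,F_t(dx)\,dC_t,$$
which is a.s. finite for $u>0$. The $[0,\infty]$-valued increasing processes
$$\sum_{s\le t}I_D(s)|\Delta X_s|I_{\{|\Delta X_s|\le1\}}\quad\text{and}\quad\int_0^t\!\int_{|x|\le1}|x|\,F_s(dx)\,dC_s$$
have equal expectations at every stopping time. Either one, stopped at its first passage above $m$, is at most $m+1$. Hence they are finite on the same event, and
$$
\Omega_\infty=\{V(0)=\infty\}\quad\text{a.s.} \tag{10}
$$

(a) A semimartingale $Y$ with $Y^c=0$ has finite variation a.s. on $\{\sum|\Delta Y|<\infty\}$. Indeed, stop $Y$ at the first passage of $\sum_{s\le t}|\Delta Y_s|$ above $m$. The stopped process has summable jumps. Subtracting them leaves a continuous semimartingale with no martingale part.

The integral $Y'=\int I_D\,dX$ is the same in $\mathbb F$ and $\mathbb G$, by a monotone class argument. So is $C=[X]^c$. Since $D$ carries $dC$, the continuous martingale part of $Y'$ is $X^c$ in $\mathbb F$ and $X^{c,\mathbb G}$ in $\mathbb G$. By the preceding paragraph, both $Y'-X^c$ and $Y'-X^{c,\mathbb G}$ have finite variation outside $\Omega_\infty$. Their difference is $X^{c,\mathbb G}-X^c$.

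(b) *Step 1: bands of jump sizes.* Given $1=u_0>u_1>\cdots\downarrow0$ and constants $m_k$, put
$$
\bar b^k_t=\int_{u_k<|x|\le u_{k-1}}|x|\,F_t(dx),\qquad b^k_t=\bar b^k_tI_{\{\bar b^k_t\le m_k\}},
$$
$$
g^k(t,x)=\mathrm{sign}(x)\,I_{\{u_k<|x|\le u_{k-1}\}}\,I_D(t)\,I_{\{\bar b^k_t\le m_k\}}.
$$
By (3),
$$
(xg^k)*\nu^X_t=\int_0^tb^k_s\,dC_s. \tag{11}
$$
By (10), we can choose successively $u_k$ and then $m_k$ so that
$$
P\Big(\Omega_\infty\cap\Big\{\int_0^1b^k\,dC\le k\,(1+V(u_{k-1}))\Big\}\Big)\le\frac1k. \tag{12}
$$

*Step 2: adding finitely many signs.* We construct filtrations $\mathbb F=\mathbb G^0\subset\mathbb G^1\subset\cdots$. In $\mathbb G^k$, the process $X$ will have characteristics $(B,C,\Lambda^k\nu^X)$, with $\Lambda^k(t,x)=1$ for $|x|\le u_k$. We denote its continuous martingale part by $X^{c,k}$.

Suppose that $\mathbb G^{k-1}$ has been constructed. Then
$$
N=g^k*(\mu-\nu^X)-\int b^k\,dX^{c,k-1}
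$$
is a $\mathbb G^{k-1}$-local martingale. The process $g^k*\nu^X$ is continuous by (3), so $|\Delta N|\le1$.

On the grid $s_j=j/n_k$, let $S_k$ be the infimum of the times $t$ such that $t\in[s_{j-1},s_j]$ and $|N_t-N_{s_{j-1}}|>2$ for some $j$. Put $S_k=1$ if there is no such time. Since $N$ is càdlàg with jumps bounded by one, we can choose $n_k$ so that $P(S_k<1)\le1/k$. From now on $N$ is stopped at $S_k$, so that $|N_t-N_{s_{j-1}}|\le3$ on $[s_{j-1},s_j]$.

For $\vartheta\in\{-1,1\}^{n_k}$, the process
$$
Z^\vartheta_t=\prod_{j=1}^{n_k}\Big(1+\frac\varepsilon6\,\vartheta_j\,(N_{t\wedge s_j}-N_{t\wedge s_{j-1}})\Big)
$$
is a bounded, strictly positive martingale starting at one. Moreover $\sum_\vartheta2^{-n_k}Z^\vartheta_1=1$ identically. We may therefore extend the space by a vector $\theta^k$ whose conditional law, given everything constructed so far, assigns mass $2^{-n_k}Z^\vartheta_1$ to $\vartheta$. This leaves the law of all earlier variables unchanged. Let $\mathbb G^k$ be obtained by adding $\theta^k$ to $\mathbb G^{k-1}$ at time zero.

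Conditioning on $\{\theta^k=\vartheta\}$ is the change of measure with density process $Z^\vartheta$. On this event, $dZ^\vartheta=Z^\vartheta_-\psi^k\,dN$, where
$$
\psi^k_t=\frac{(\varepsilon/6)\,\theta^k_j}{1+(\varepsilon/6)\,\theta^k_j\,(N_{t-}-N_{s_{j-1}})}\,I_{\{t\le S_k\}},\qquad t\in(s_{j-1},s_j].
$$
Writing $\theta^k(t)=\theta^k_j$ on $(s_{j-1},s_j]$, we have
$$
\varepsilon/9\le\theta^k(t)\,\psi^k_t\le\varepsilon/3,\qquad 0<t\le S_k. \tag{13}
$$

Apply Girsanov's theorem ([8], III.3.24) on each of the finitely many events $\{\theta^k=\vartheta\}$. It shows that $X$ is a $\mathbb G^k$-semimartingale, with
$$
\Lambda^k=\Lambda^{k-1}+\psi^kg^k,\qquad X^{c,k}=X^{c,k-1}+\int\psi^kb^k\,dC. \tag{14}
$$
Its first characteristic is
$$B-\int\psi^kb^k\,dC+(x\psi^kg^k)*\nu^X,$$
which equals $B$ by (11). This completes the induction.

*Step 3: the limiting filtration.* The Ionescu–Tulcea theorem gives one extension carrying all the $\theta^k$. Let $\mathbb G$ be the usual augmentation of $\bigvee_k\mathbb G^k$, and put $\Lambda=1+\sum_k\psi^kg^k$. The bands are disjoint, so $|\Lambda-1|\le\varepsilon/3$.

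Suppose that a càdlàg process with bounded jumps, starting at zero, is a local martingale in $\mathbb G^k$ for all large $k$. Stopped at its exit time from $[-m,m]$, it is a bounded martingale in each of these filtrations. By the monotone class theorem and right continuity, it is then a martingale in $\mathbb G$.

Apply this observation to
$$X-X_0-B-(xI_{\{|x|>1\}})*\mu,$$
and to $I_\Gamma*\mu-(I_\Gamma\Lambda)*\nu^X$ for Borel sets $\Gamma$ bounded away from zero. It follows that $X$ is a $\mathbb G$-semimartingale with characteristics $(B,C,\Lambda\nu^X)$.

*Step 4: infinite variation.* Let $R=X^{c,\mathbb G}-X^c$. By (14),
$$
R=X^{c,\mathbb G}-X^{c,k}+\sum_{l\le k}\int\psi^lb^l\,dC.
$$
The total variation of $R$ is at least the finite sum $\int_0^1\theta^k(t)\,dR_t$. By (13), this sum is at least
$$
\int_0^1\theta^k\,dX^{c,\mathbb G}-\int_0^1\theta^k\,dX^{c,k}+\frac\varepsilon9\int_0^{S_k}b^k\,dC-\frac\varepsilon3V(u_{k-1}).
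$$
Each of the first two terms is the terminal value of a continuous local martingale with quadratic variation $C$, in $\mathbb G$ and $\mathbb G^k$ respectively. These terms are therefore bounded in probability as $k\to\infty$.

For $k\ge3$, (12) shows that the last two terms add up to at least $\varepsilon k/9$ on $\Omega_\infty$, outside an event of probability at most $2/k$. Hence $R$ has infinite variation a.s. on $\Omega_\infty$. ∎

**Proof of Corollary 3.2.** If $\lambda\equiv1$, then $V(0)$ is the product of $\int_{|x|\le1}|x|\,\nu(dx)$ and the Lebesgue measure of $\{t:\sigma_t\ne0\}$, with $\infty\cdot0=0$. Part (a) follows from (10) and Theorem 3.1.

For (b), suppose first that the integral is finite. Every $X\in\mathcal C(\nu,0)$ then has summable jumps and is separated by $X-\sum\Delta X$. If the integral is infinite, take $\sigma\equiv1$ and $\lambda\equiv1$. The two models of Theorem 3.1(b) both belong to $\mathcal C(\nu,0)$, and no estimator separates both. ∎

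**Proof of Theorem 4.1.** We abbreviate $\tau(|x|)$ to $\tau_x$.

*Step 1: properties of $\tau$.* Both choices of $\tau$ are continuous and satisfy $\tau(u)\le\sqrt u$. We claim that, under the respective hypotheses,
$$
\int_{|x|\le1}\frac{x^2}{\tau_x}\,\nu(dx)<\infty,\qquad \nu(\tau_x\ge s)\le c\,s^{-\rho},\qquad \bar\nu(s)\le c\,s^{-p}\qquad(0<s\le1). \tag{15}
$$
For (6), these follow from the finite $p$th moment and Markov's inequality, since $2-1/(1+H)=p$ and $p(1+H)=\rho$.

For (5), monotonicity gives $s^2\bar\nu(s)^{1+1/\rho}\le2\mathcal I_H(\nu)$. This is the third bound, because $1+1/\rho=2/p$. Since $\tilde\nu\ge\bar\nu$, the second bound follows from $\nu\{x:\bar\nu(|x|)\le y\}\le y$.

For the first bound, use $1/\tau(u)\le u^{-1/2}+\bar\nu(u/2)^{1/\rho}$ for $u\le1$. The first summand gives a finite integral since $p<3/2$. For the second, Fubini's theorem yields
$$
\int_{|x|\le1}x^2\,\bar\nu(|x|/2)^{1/\rho}\,\nu(dx)\le\int_0^12u\,\bar\nu(u/2)^{1+1/\rho}\,du\le8\,\mathcal I_H(\nu).
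$$
This proves (15). In particular,
$$
\int_{|x|\le1}|x|\,\tau_x\,\nu(dx)\le\int_{|x|\le1}|x|^{3/2}\nu(dx)<\infty. \tag{16}
$$
By compensation, (16) gives the absolute convergence of the series in (7).

*Step 2: decomposition.* For $\eta\in(0,1)$, let $\hat X^{[\eta]}$ be defined as $\hat X$ in (7), keeping only the jumps with $|\Delta X_s|>\eta$ in the sum. Put $k_x(t)=\tau_x^{-1}e^{-t/\tau_x}I_{\{t\ge0\}}$, so that
$$e^{-(t-s)/\tau_x}=1-\int_s^tk_x(r-s)\,dr.$$
Extend $\lambda$ to all real times by $\lambda_s=(1+s)^+\lambda_0$ for $s<0$ and $\lambda_s=(2-s)^+\lambda_1$ for $s>1$. Then
$$
\hat X^{[\eta]}_t=X^0_t+(xI_{\{|x|\le\eta\}})*\tilde\mu_t+\int_0^t\big(J_r+T^{1,\eta}_r+T^{2,\eta}_r-T^{3,\eta}_r\big)\,dr, \tag{17}
$$
where
$$
\begin{aligned}
J_r&=\int_0^r\!\!\int_{|x|>1}x\,k_x(r-s)\,\mu(ds,dx),\\
T^{1,\eta}_r&=\int_0^r\!\!\int_{\eta<|x|\le1}x\,k_x(r-s)\,\tilde\mu(ds,dx),\\
T^{2,\eta}_r&=\int_{\eta<|x|\le1}x\Big[\int_{\mathbb R}k_x(r-s)\lambda_s(x)\,ds-\lambda_r(x)\Big]\nu(dx),\\
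T^{3,\eta}_r&=\int_{\eta<|x|\le1}x\int_{-\infty}^0k_x(r-s)\lambda_s(x)\,ds\,\nu(dx).
\end{aligned}
$$
The paths of $J$ are bounded. As $\eta\to0$, the small-jump martingale in (17) tends to zero uniformly in probability, by Doob's inequality.

Let $\eta'<\eta$ and $\Gamma=\{\eta'<|x|\le\eta\}$. Then
$$
E(T^{1,\eta'}_r-T^{1,\eta}_r)^2\le\frac K2\int_\Gamma\frac{x^2}{\tau_x}\,\nu(dx),\qquad
E\int_0^1|T^{3,\eta'}_r-T^{3,\eta}_r|\,dr\le K\int_\Gamma|x|\,\tau_x\,\nu(dx).
$$
By (15) and (16), both $T^{1,\eta}$ and $T^{3,\eta}$ converge in $L^1(\Omega\times[0,1])$.

*Step 3: the term $T^{2,\eta}$.* Let $\|\cdot\|$ be the norm of $L^2(\Omega\times\mathbb R)$. For $m\ge1$, let $\Pi_m$ be the orthogonal projection on the time frequencies $2^m\le|\xi|<2^{m+1}$. Let $\Pi_0$ correspond to $|\xi|<2$.

Assumption A($H$) gives, uniformly in $x$,
$$\|\lambda(x)\|\le c,\qquad \|\lambda_{\cdot+2^{-m}}(x)-\lambda_\cdot(x)\|\le c\,2^{-mH}.$$
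For $m\ge1$, the quantity $|e^{i\xi2^{-m}}-1|$ is bounded below on the $m$th frequency band. Plancherel's theorem therefore gives $\|\Pi_m\lambda(x)\|\le c\,2^{-mH}$ for all $m\ge0$.

Convolution with $k_x$, minus the identity, has a Fourier multiplier of modulus at most $\min(1,|\xi|\tau_x)$. Put
$$
w_l=2^{-lH}\int_{\Gamma\cap\{2^{-l-1}<\tau_x\le2^{-l}\}}|x|\,\nu(dx),\qquad l\ge0.
$$
By Minkowski's inequality,
$$
\begin{aligned}
\|\Pi_m(T^{2,\eta'}-T^{2,\eta})\|&\le c\,2^{-mH}\int_\Gamma|x|\min(1,2^m\tau_x)\,\nu(dx)\\
&\le c\sum_{l\le m}2^{-(m-l)H}w_l+c\sum_{l>m}2^{-(l-m)(1-H)}w_l.
\end{aligned}
$$
Since $0<H<1$, the right side is the convolution of $(w_l)$ with a summable sequence. Orthogonality and Young's inequality give the first inequality below. The second follows from the Cauchy–Schwarz inequality and the middle bound in (15):
$$
\|T^{2,\eta'}-T^{2,\eta}\|^2\le c\sum_lw_l^2\le c\int_\Gamma\frac{x^2}{\tau_x}\,\nu(dx).
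$$

Thus $T^{2,\eta}$ also converges. By (17), $\hat X^{[\eta]}$ converges uniformly in probability to the sum of $X^0$ and an absolutely continuous process. This limit is the required version of $\hat X$.

*Step 4: discrete observations.* By localization, assume that $a$ and $\sigma$ are bounded. Fix $p'\in(p,3/2)$ and let $M=(xI_{\{|x|\le1\}})*\tilde\mu$. The Burkholder–Davis–Gundy inequality and (15) give
$$E|\Delta_iM|^{p'}\le c\,E\sum_{t_{i-1}<s\le t_i}|\Delta M_s|^{p'}\le ch.$$
The probability of a jump larger than one in $(t_{i-1},t_i]$ is at most $ch$. Moments of sufficiently high order give $P(|\Delta_iX^0|>\sqrt{r_h}/4)\le ch$. Consequently,
$$
P(|\Delta_iX|>y/2)\le c\,h\,y^{-p'},\qquad \sqrt{r_h}\le y\le1.
$$

Let $\eta\le1/2$. Sum over dyadic $y\in[\sqrt{r_h},2\eta]$, using $\tau(u)\le\sqrt y$ for $u\le y$, to obtain
$$
\begin{aligned}
&E\sum_{t_i\le t}|\Delta_iX|\,e^{-(t-t_i)/\tau(|\Delta_iX|)}I_{\{\sqrt{r_h}<|\Delta_iX|\le\eta\}}\\
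&\qquad\le c\sum_yh\,y^{1-p'}\Big(1+\frac{\sqrt y}h\Big)\le c\,\eta^{3/2-p'}.
\end{aligned} \tag{18}
$$

Choose $\eta$ with $\nu(|x|=\eta)=0$. Almost surely, $X$ has no jump at $t$, no jump of modulus $\eta$, and finitely many larger jumps. By continuity of $\tau$, expression (4) with $r_h$ replaced by $\eta^2$ converges a.s. to $\hat X^{[\eta]}_t$. Letting $\eta\to0$ and using (18) proves (7). ∎

For the lower bounds we use the intervals $I_{l,j}=[j2^{-l},(j+1)2^{-l})$, $0\le j<2^l$, and the second differences
$$
\nabla_{l,j}f=2f\big((j+\tfrac12)2^{-l}\big)-f(j2^{-l})-f\big((j+1)2^{-l}\big).
$$
In model (9), put
$$
A_l=2^{-lH}\int_{\Gamma_l}|x|\,d\nu',\qquad y_l=\inf\{|x|:(x,v)\in\Gamma_l\}.
$$
The construction of the $\Gamma_l$ and the Cauchy–Schwarz inequality give
$$
2^{l(H+1)}y_l\le A_l\le c\,2^{l/2},\qquad \bar\nu(u)\le c\,2^{l\rho}\quad\text{for }u>y_l. \tag{19}
$$

**Lemma A.1.** *Let $X$ be given by (9), let $\Phi$ be any estimator, and put*
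$$\xi_{l,j}=\frac{2^l\,|\nabla_{l,j}(\Phi(X)-W)|}{A_l}.$$
*Then $\pi(z):=\sup_{l,j}P(\xi_{l,j}<z)\to0$ as $z\to0$.*

**Proof.** Take the fractional Brownian motions to be two-sided. By their spectral representation, a smooth function $\varphi$ with compact support in $(0,1)$ belongs to their Cameron–Martin space. Its squared norm is $c_H\int|\hat\varphi(\xi)|^2|\xi|^{2H+1}d\xi$.

Choose such a function with norm one, nonnegative on $[0,1/2]$ and nonpositive on $[1/2,1]$. The functions $\varphi_{l,j}(t)=2^{-lH}\varphi(2^lt-j)$ also have norm one. For fixed $l,j$, we can therefore write
$$G^l=G'+\theta\,\varphi_{l,j},$$
where $\theta$ is standard normal and independent of $G'$.

Let $\lambda^y$ be the intensity (8) with $G^l$ replaced by $G'+y\varphi_{l,j}$. The true intensity is $\lambda^\theta$. Define
$$
U^y_t=\int_0^t\!\!\int x\,(\lambda^y_s-\lambda^0_s)\,d\nu'\,ds
=\varepsilon\,2^{lH}A_l\int_0^t\big[\tanh(G'_s+y\varphi_{l,j}(s))-\tanh G'_s\big]ds,
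$$
and put
$$W'=W-U^\theta,\qquad \mathcal O=(G',(G^k)_{k\ne l},W',\mu').$$

Replacing $(W,\lambda^\theta)$ by $(W',\lambda^0)$ in (9) does not change $X$. Hence $X$ is a measurable function of $\mathcal O$, and
$$
\xi_{l,j}=|T-f(\theta)|,\qquad f(y)=2^l\,\nabla_{l,j}U^y/A_l,
$$
where $T$ is a function of $\mathcal O$. The sign condition on $\varphi$ gives
$$
f'(y)=\varepsilon\int_0^1|\varphi(s)|\,\tanh'\!\big(G'_{(j+s)2^{-l}}+y2^{-lH}\varphi(s)\big)\,ds.
$$
If $\sup_{[0,1]}|G'|\le m$, then $f'\ge c_m>0$ on $[-m,m]$, with $c_m$ independent of $l,j$.

Let $Q$ be the following law for $(\theta,\mathcal O)$. The variables $\theta$, $G'$ and $(G^k)_{k\ne l}$ have their original law. Given them, $W'$ is a standard Brownian motion, and $\mu'$ is an independent Poisson measure with intensity $\lambda^0\,dt\,d\nu'$. Under $Q$, the variable $\theta$ is independent of $\mathcal O$.

The true law has a density $Z$ with respect to $Q$. The likelihood formulas for a Brownian shift and for a Poisson measure give
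$$
E_Q\big[Z^2\mid\theta,G',(G^k)_{k\ne l}\big]
=\exp\Big\{\int_0^1(\dot U^\theta_t)^2dt+\int_0^1\!\!\int\frac{(\lambda^\theta_t-\lambda^0_t)^2}{\lambda^0_t}\,d\nu'\,dt\Big\}.
$$
Both integrands vanish for $t\notin I_{l,j}$, the second also vanishes outside $\Gamma_l$, and $\lambda^0\ge1/2$. By (19), the exponent is at most
$$c\,\theta^2\big(2^{-l}A_l^2+2^{-l\rho}\nu'(\Gamma_l)\big)\le c\,\theta^2.$$

Let $\Omega_m=\{|\theta|\le m,\ \sup_{[0,1]}|G'|\le m\}$. Given $\mathcal O$, the event $\Omega_m\cap\{\xi_{l,j}<z\}$ confines $\theta$ to an interval of length at most $2z/c_m$. The Cauchy–Schwarz inequality now gives
$$
P(\xi_{l,j}<z)\le P(\Omega_m^c)+e^{cm^2}(2z/c_m)^{1/2}.
$$
Since $|G'|\le|G^l|+|\theta|\sup|\varphi|$, the first term tends to zero as $m\to\infty$, uniformly in $l,j$. Let $z\to0$ and then $m\to\infty$. ∎

**Proof of Theorem 4.2.** Suppose that $\mathcal I_H(\nu)=\infty$, which forces $\nu(\mathbb R)=\infty$. Splitting the integral (2) at the points $y_l\downarrow0$ and using (19), we get
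$$
\mathcal I_H(\nu)\le c+c\sum_ly_l^2\,2^{l(\rho+1)}\le c+c\sum_lA_l^2.
$$
Thus $\sum_lA_l^2=\infty$.

For $t\in[0,1)$, let $j_l(t)$ be the index with $t\in I_{l,j_l(t)}$. For a function $f$, put
$$
\Sigma_f(t)=\sum_l\big(2^l\,\nabla_{l,j_l(t)}f\big)^2.
$$
If $f$ has finite variation, its dyadic difference quotients form an $L^1$-bounded martingale on $[0,1)$ with Lebesgue measure. The sum of the squared increments of this martingale is $\Sigma_f$. Austin's theorem [2] states that this sum is a.s. finite for every $L^1$-bounded martingale. So $\Sigma_f<\infty$ almost everywhere.

Let $R=\Phi(X)-W$ and fix $t$. Then $\Sigma_R(t)=\sum_lA_l^2\,\xi_{l,j_l(t)}^2$. Suppose that $\Omega'=\{\Sigma_R(t)\le m\}$ has probability $2\gamma>0$ for some $m$. By Lemma A.1, there is a $z>0$ with $\pi(z)\le\gamma$. Then
$$
m\ge E[I_{\Omega'}\Sigma_R(t)]\ge\gamma z^2\sum_lA_l^2=\infty,
$$
a contradiction. Hence $\Sigma_R(t)=\infty$ a.s. for each $t$. By Fubini's theorem, a.s. $\Sigma_R=\infty$ almost everywhere, and so $R$ has infinite variation a.s.

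Conversely, suppose that $\mathcal I_H(\nu)<\infty$. Let $\Phi(X)$ be the continuous function which agrees with the right side of (7) at all rational times, and let it be zero when no such function exists. This map is Borel, and it separates $\mathcal C(\nu,H)$ by Theorem 4.1. ∎

**Proof of Theorem 4.3.** (a) Continuous local martingales have finite $q$-variation for $q>2$, so in that case $\Phi=0$ suffices.

Let $q\le2$. Since $q>\max(1,q^*)$, we can choose $r\in(\max(1,\alpha),2)$ such that
$$\kappa:=\rho/r-H>1/q.$$
Put $v_l=2^{-l\rho/r}$ and $X^{(l)}=X-(xI_{\{|x|>v_l\}})*\mu$. Let $e_{l,j}$ be the tent function of height one on $I_{l,j}$, and define
$$
\Phi(X)=\frac12\sum_{l\ge0}\sum_j(\nabla_{l,j}X^{(l)})\,e_{l,j},
$$
with $\Phi(X)=0$ if the series does not converge uniformly.

With $X^0$ in place of $X^{(l)}$, this is the Faber–Schauder series of $X^0$. It converges uniformly to $X^0$ minus an affine function, and so differs from $X^c$ by a process of finite variation. It remains to treat the coefficients $d_{l,j}=\nabla_{l,j}(X^{(l)}-X^0)$.

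We have
$$
X^{(l)}_t-X^0_t=(xI_{\{|x|\le v_l\}})*\tilde\mu_t-\int_0^t\!\!\int_{v_l<|x|\le1}x\,\lambda_s(x)\,\nu(dx)\,ds.
$$
The second difference of the last term involves only the increments $\lambda_s-\lambda_{s+2^{-l-1}}$. Assumption A($H$) and the finiteness of $\int_{|x|\le1}|x|^r\nu(dx)$ therefore give
$$
(E\,d_{l,j}^2)^{1/2}\le c\,(2^{-l}v_l^{2-r})^{1/2}+c\,2^{-l(1+H)}v_l^{1-r}\le c\,2^{-l\kappa}.
$$

The function $\sum_jd_{l,j}e_{l,j}$ vanishes at every point $j2^{-l}$. Hence its supremum norm and the $q$th root of its $q$-variation are both at most $2(\sum_j|d_{l,j}|^q)^{1/q}$. The expectation of this bound is at most $c\,2^{l(1/q-\kappa)}$, which is summable in $l$. Thus the series converges uniformly a.s., and $\Phi(X)-X^c$ has finite $q$-variation.

(b) Since $\mathcal C(\nu,H)\subset\mathcal C(\nu,0)$ and $q^*$ is continuous in $H$, it suffices to treat $H>0$. Take $X$ as in (9).

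The sequence $2^{-l(1-1/q)}A_l$ is unbounded. Otherwise, (19) would give $y_l\le c\,2^{-l(H+1/q)}$, and then
$$\int_{|x|\le1}|x|^r\nu(dx)\le c+c\sum_l2^{l\rho}y_l^r<\infty\qquad\text{for all }r>\frac{\rho}{H+1/q}.$$
This would imply $\alpha\le\rho/(H+1/q)$, that is, $q\ge q^*$.

Let $R=\Phi(X)-W$ and $z>0$. For each $l$, Markov's inequality shows that, with probability at least $1-2\pi(z)$, at least half of the variables $\xi_{l,j}$ are at least $z$. On that event,
$$
\sum_j|\nabla_{l,j}R|^q\ge\tfrac12\,z^q\big(2^{-l(1-1/q)}A_l\big)^q.
$$
The left side is at most $2^{q-1}$ times the $q$-variation of $R$. The right side tends to infinity along a subsequence. Hence the $q$-variation of $R$ is infinite with probability at least $1-2\pi(z)$. Letting $z\to0$ and applying Lemma A.1 completes the proof. ∎
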